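# Necessary and Sufficient Cooling Schedules for Maximum A Posteriori Estimation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andrieu and Doucet proposed a simulated annealing algorithm, based on data augmentation, for Maximum A Posteriori (MAP) estimation of hidden Markov models. They proved that a logarithmic cooling schedule makes the law of the iterates approach the tempered posterior in total variation.

We determine exactly which nonincreasing schedules have this property. For positive emission densities and well-separated nondegenerate interior maxima in dimension $d$, the condition is $T(n+\lceil T(n)^{-d/2}\rceil)/T(n)\to1$. Thus $T(n)\propto n^{-a}$ is admissible if and only if $a<2/d$. The general criterion also covers degenerate and nonisolated maxima, and maxima on the boundary, where a second condition appears. For a unique maximum and polynomial cooling, we obtain the asymptotic error with its constant.

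**Index Terms**—Cooling schedule, data augmentation, hidden Markov models, label switching, simulated annealing, total variation.

## I. INTRODUCTION

In a hidden Markov model (HMM), an unobserved finite Markov chain determines the law of each observation. The posterior density of the parameters is usually multimodal, so local methods such as the EM algorithm may miss its maximum. Andrieu and Doucet [1] addressed this difficulty with an annealing algorithm which generates its proposals by simulating the hidden chain. Their main theorem states that, for $T(n)=A/\ln(n+n_0)$ with $A$ large enough, the total variation distance between the law of the $n$th iterate and the posterior at temperature $T(n)$ tends to zero. It requires finitely many maxima, all interior and nondegenerate.

Logarithmic schedules also underlie the total variation results for general state spaces in [2]–[4]. Faster cooling has been justified in two other ways. With global proposals, the objective value converges under very weak conditions on the schedule [5]–[7], but these results do not identify the law of the iterates. With a heavy-tailed acceptance function, polynomial schedules give convergence in total variation [8], but both the algorithm and its invariant laws are then different. On finite spaces, Hajek [9] gave an exact criterion for reaching the optimal set, and sufficient conditions for following the Gibbs laws were recently given in [10]. We know of no necessary and sufficient condition for the convergence established in [1].

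In this paper, we give such a condition for the unmodified algorithm. It has two parts. The relative change of temperature during one typical holding time must vanish, and a series which counts passages between maxima must diverge. We need neither a nonsingular Hessian, nor isolated maxima, nor interior maxima. The last point matters because a uniform prior on the initial distribution forces every isolated maximum onto the boundary. Our positivity assumption is stronger than that of [1]. We show by an example that some strengthening is unavoidable.

Several tools are borrowed. The minorization of the kernels is modeled on that of the independence sampler [11]. Grouping maxima by time scale is classical [9]. Proving positivity of a Metropolis operator through level sets follows [12]. Correcting a slowly varying chain by a Poisson equation is also a known method; see [13] and its references.

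Sections II and III describe the model and the algorithm. Section IV states the results, and Section V applies them to regular, boundary, and singular maxima. The Appendix contains the proofs.

## II. MODEL AND PROBLEM FORMULATION

### A. Model Structure

The hidden path $r=(r_1,\dots,r_N)$ is a Markov chain on $S=\{1,\dots,s\}$, $s\ge2$, with initial distribution $\pi_0$ and transition matrix $(\pi_{ij})$. Given $r_k=i$ and the earlier observations, the $k$th observation has density $f_i(\cdot\mid\mathbf y_{k-1},\theta_i)$. The parameter $\theta$ collects $\pi_0$, $(\pi_{ij})$ and $\theta_1,\dots,\theta_s$. It has $d$ free coordinates. The data $\mathbf y_N$ are fixed.

### B. Bayesian Model

Let $P$ be the posterior law of $\theta$. We suppose that its density has a finite supremum $p^*$, and let $\Theta$ be the set where the density is positive. Put

$$U(\theta)=\ln\frac{p^*}{p(\theta\mid\mathbf y_N)},\qquad V(u)=P(U\le u),\qquad g_r(\theta)=p(r\mid\mathbf y_N,\theta).\tag{1}$$

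For $0<T<1$, the law with density proportional to $p(\theta\mid\mathbf y_N)^{1/T}$ is

$$G_T(d\theta)=z^{-1}e^{-bU(\theta)}P(d\theta),\qquad b=\frac1T-1,\qquad z=\int e^{-bU}dP.\tag{2}$$

### C. Objectives

A *schedule* is a nonincreasing sequence $T(n)\in(0,1)$, $n\ge1$, which tends to zero. Let $\mu_n$ be the law of the $n$th iterate and $G_n=G_{T(n)}$. We seek all schedules for which

$$\lim_{n\to\infty}\|\mu_n-G_n\|=0.\tag{3}$$

Here $\|\nu\|=\frac12|\nu|(\Theta)$ is the total variation norm. Property (3) is the conclusion of [1, Theorem 1].

## III. SIMULATED ANNEALING VIA DATA AUGMENTATION

### A. Presentation of the Algorithm

The algorithm of [1] starts from $\theta^{(0)}\sim\mu_0$, where $\mu_0$ is a law on $\Theta$. Iteration $n$ has three steps.

1. Draw a path $r$ from $p(r\mid\mathbf y_N,\theta^{(n-1)})$.
2. Draw a candidate $\theta'$ from $p(\theta\mid\mathbf y_N,r)$.
3. With probability $\exp\{-(1/T(n)-1)(U(\theta')-U(\theta^{(n-1)}))_+\}$, take $\theta^{(n)}=\theta'$. Otherwise keep $\theta^{(n)}=\theta^{(n-1)}$.

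### B. Form of the Kernel

We write $x,x'$ for points of $\Theta$. With respect to $P$, the proposal kernel $Q$ has the density

$$q(x,x')=\sum_{r\in S^N}\frac{g_r(x)g_r(x')}{p(r\mid\mathbf y_N)}.\tag{4}$$

This density is symmetric and is bounded by $M=\max_r1/p(r\mid\mathbf y_N)$, which is finite under Assumption 1 below. The kernel of accepted moves and the transition kernel are

$$J_T(x,dx')=q(x,x')e^{-b(U(x')-U(x))_+}P(dx'),\qquad K_T(x,\cdot)=J_T(x,\cdot)+(1-\rho_T(x))\delta_x,\tag{5}$$

where $\rho_T(x)=J_T(x,\Theta)$.

## IV. STUDY OF THE ALGORITHM

The main result is Theorem 1, which characterizes (3). We first study the kernels and their invariant laws, then the inhomogeneous chain, and finally the size of the error.

### A. Notations and Assumptions

Set $v=V(T)$. A subscript $n$ means evaluation at $T=T(n)$, as in $K_n,b_n,z_n,v_n$. Define

$$h_n=\lceil1/v_n\rceil,\qquad\tau_n=v_1+\dots+v_n.$$

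All temperatures are at most $T(1)$. Positive constants $c,C$ may change from line to line. They may depend on the model and the schedule, but not on $n$, $T$, $x$ or $\mu_0$. The symbol $\asymp$ denotes equality up to such constants.

**Assumption 1:** For every $r\in S^N$ and $u>0$, $\int_{U\le u}g_r\,dP>0$.

**Assumption 2:** There are $\lambda_-,\lambda_+>0$ such that

$$ct^{\lambda_-}\le V(tu)/V(u)\le Ct^{\lambda_+}\qquad(t\ge1,\ 0<tu\le1).\tag{6}$$

Since $V\le1$, the upper bound extends to all $t\ge1$ and $u>0$. Also $V(0)=0$ and $v\ge cT^{\lambda_+}$.

**Assumption 3:** For some $\delta\in(0,1]$, the set $\{U\le\delta\}$ is partitioned into measurable *wells* $W_1,\dots,W_L$. Write $W_l(u)=W_l\cap\{U\le u\}$. There are weights $\omega_l>0$ and exponents $\gamma_{ll'}=\gamma_{l'l}\ge0$, with $\gamma_{ll}=0$, such that:

a) $P(W_l(u))/V(u)\to\omega_l$ as $u\to0$;

b) if $\gamma_{ll'}=0$, then $q\ge c$ on $W_l\times W_{l'}$;

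c) for $0<u\le\delta$,

$$\sup_{W_l(u)\times W_{l'}(u)}q\le Cu^{\gamma_{ll'}},\qquad\iint_{W_l(u)\times W_{l'}(u)}q\,dP\,dP\ge cu^{\gamma_{ll'}}V(u)^2.\tag{7}$$

A well need not be connected. For $L=1$, Assumption 3 says only that $q$ is bounded below on $\{U\le\delta\}^2$. The assumptions are verified for HMMs in Section V.

For $t\ge0$, let $\mathcal G_t$ be the graph on $\{1,\dots,L\}$ whose edges are the pairs with $\gamma_{ll'}\le t$. Define

$$\gamma=\min\{t\ge0:\mathcal G_t\text{ is connected}\}.$$

A *basin* is the union of the wells in a component of $\mathcal G_0$. Finally, put $W_0=\{U>\delta\}$ and $F_T=1+\min(U,\delta)/T$.

### B. Study of the Transition Kernels

**Lemma 1:** $K_T$ is self-adjoint and nonnegative on $L^2(G_T)$. The set of bounded $f$ such that $K_Tf=0$ $P$-almost everywhere does not depend on $T$.

**Lemma 2:** For $\alpha\ge0$, $u\ge0$ and $x\in\Theta$,

$$\int\Big(1+\frac{(U-u)_+}T\Big)^\alpha e^{-b(U-u)_+}dP\le C_\alpha V(u+T),\tag{8}$$

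$$V(U(x)+T)\le CvF_T(x)^{\lambda_+}.\tag{9}$$

In particular, $z\asymp v$ and $G_T((1+U/T)^\alpha)\le C_\alpha$. With $\alpha_0=\lambda_++\max\gamma_{ll'}$,

$$\rho_T\le CvF_T^{\alpha_0},\qquad J_T(x,W_{l'})\le CvT^{\gamma_{ll'}}F_T(x)^{\alpha_0}\quad(x\in W_l;\ l,l'\ge1).\tag{10}$$

**Proposition 1:** For each $\alpha\ge1$ there are $c_\alpha,C_\alpha>0$ such that, for $T\le\delta/2$,

$$K_TF_T^\alpha\le(1-c_\alpha v)F_T^\alpha+C_\alpha v.\tag{11}$$

### C. Study of the Invariant Distributions

**Lemma 3:** As $T\to0$, $G_T(W_l)\to\omega_l$ for $l\ge1$. There is $\varepsilon\in(0,1)$ such that, for all $T'\le T$,

$$\|G_{T'}-G_T\|\le C\ln(T/T'),\tag{12}$$

$$G_{T'}(U\le\varepsilon T)-G_T(U\le\varepsilon T)\ge c(1-T'/T).\tag{13}$$

### D. Convergence of the Simulated Annealing Algorithm

The two conditions on the schedule are

$$\lim_{n\to\infty}\frac{T(n+h_n)}{T(n)}=1,\tag{C1}$$

$$\sum_nV(T(n))\,T(n)^\gamma=\infty.\tag{C2}$$

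Condition (C1) is a discrete analogue of the self-neglecting property of Tauberian theory [14, Sec. 2.11].

**Proposition 2:** For every schedule, every $\mu_0$, and all large $n$,

$$\max_{n\le i\le n+h_n}\|\mu_i-G_i\|\ge c\Big(1-\frac{T(n+h_n)}{T(n)}\Big).\tag{14}$$

**Lemma 4:** Under (C1), $\tau_n\to\infty$, and for each $\eta>0$ there is $n_0$ such that

$$\ln\frac{T(m)}{T(n)}\le\eta(1+\tau_n-\tau_m)\qquad(n\ge m\ge n_0).\tag{15}$$

Moreover, (C1) is unchanged if $h_n$ is replaced by any nondecreasing integer sequence $h_n'\asymp h_n$.

**Proposition 3:** Under (C1), for every $\alpha\ge1$ and $l,l'\ge1$,

$$\mu_{n-1}(F_n^\alpha)+\mu_n(F_n^\alpha)\le C_\alpha,\tag{16}$$

$$\mu_{n-1}(W_0)+\mu_n(W_0)\le C_\alpha T(n)^\alpha,\qquad\int_{W_l}J_n(x,W_{l'})\,\mu_{n-1}(dx)\le Cv_nT(n)^{\gamma_{ll'}}.\tag{17}$$

**Proposition 4:** Under (C1), uniformly in $\mu_0$,

$$\Big\|\mu_n-\sum_{B\text{ basin}}\mu_n(B)\,G_n(\cdot\mid B)\Big\|\to0.\tag{18}$$

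Thus (C1) gives equilibrium within each basin. Condition (C2) gives the basins their correct masses.

**Theorem 1:** Under Assumptions 1–3, (3) holds for every initial law if and only if (C1) and (C2) hold. The convergence is then uniform in $\mu_0$. If (C1) fails, (3) fails for every initial law. If $\gamma=0$, (C1) alone is necessary and sufficient.

**Remark 1:** Every schedule $A/\ln(n+n_0)$ satisfies both conditions, whatever $A>0$, because $v\ge cT^{\lambda_+}$. Finitely many initial temperatures $T\ge1$ do not affect this conclusion. Slowness alone is not sufficient: a schedule which halves the temperature in one step infinitely often violates (C1), however rare these steps are.

**Remark 2:** If $nv_n\to0$, then $\|\mu_n-G_n\|\to1$. Indeed, for fixed $A\ge1$, let $D_n=\{0<U\le AT(n)\}$. A union bound over the proposals gives $\mu_n(D_n)\le\mu_0(D_n)+nMV(AT(n))\to0$, while $G_n(D_n)\ge1-C/A$ by Lemma 2. This applies to every geometric schedule.

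### E. Rate of Convergence

For $\lambda>0$, let $X$ have the Gamma law of shape $\lambda$ and scale one. Define

$$R(t)=\mathbb Ee^{\min(X,t)},\qquad\varphi(t)=\int_0^t\Big(\frac1{R(w)}+\frac{e^w\,\mathbb E(X-w)_+}{R(w)^2}\Big)dw,\tag{19}$$

and put $c_\lambda=\frac12\mathbb E|\varphi(X)-\mathbb E\varphi(X)|>0$.

**Theorem 2:** Let Assumptions 1–3 hold with $L=1$.

a) For every schedule and every $\mu_0$,

$$\|\mu_n-G_n\|\le Ce^{-c\tau_n}+C\sum_{i=2}^ne^{-c(\tau_n-\tau_i)}\ln\frac{T(i-1)}{T(i)}.\tag{20}$$

b) Suppose also that $V(tu)/V(u)\to t^\lambda$ as $u\to0$ for every $t>0$, and that

$$Q(x,\{U\le u\})/V(u)\to\kappa\qquad\text{as }(U(x),u)\to(0,0).\tag{21}$$

If $T(n)=t_0n^{-a}$ with $0<a<1/\lambda$, then for every $\mu_0$,

$$\|\mu_n-G_n\|\sim\frac{a\,c_\lambda}{\kappa\,\Gamma(\lambda+1)}\cdot\frac1{nV(T(n))}.\tag{22}$$

## V. APPLICATIONS

In Sections V-A to V-C, the parameter space is the product of $s+1$ closed simplices and an open set of emission parameters. We assume that the emission densities at the observed data are positive and continuous in the parameters. This holds for the Gaussian autoregressions and the Poisson models considered in [1]. We also assume that the maxima are *well separated*: $U$ is bounded away from zero outside each neighborhood of $\{U=0\}$.

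### A. Regular Maxima

Near a maximizer, eliminate one positive entry from each probability vector. Let $\xi\in[0,\infty)^j$ collect the initial and transition probabilities which vanish at the maximizer. Let $\zeta\in\mathbb R^{d-j}$ collect the other coordinates, centered at the maximizer.

We call the maximizer *regular of type $j$* if $U$ is $C^2$ in $(\xi,\zeta)$ near the origin, every $\partial U/\partial\xi_i(0)$ is positive, and the Hessian in $\zeta$ is positive definite. Type $0$ is the case treated in [1].

**Proposition 5:** Suppose that the maximizers are $\hat\theta_1,\dots,\hat\theta_L$, all regular of the same type $j$. Let $N_l(r)$ count the factors of $\pi_{0r_1}\pi_{r_1r_2}\cdots\pi_{r_{N-1}r_N}$ which vanish at $\hat\theta_l$. Then Assumptions 1–3 hold, with

$$V(u)\sim Cu^\lambda,\qquad\lambda=\frac{d+j}2,\qquad\gamma_{ll'}=\min_{r\in S^N}\{N_l(r)+N_{l'}(r)\}.\tag{23}$$

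Consequently, (3) holds for every initial law if and only if

$$\frac{T(n+\lceil T(n)^{-\lambda}\rceil)}{T(n)}\to1\qquad\text{and}\qquad\sum_nT(n)^{\lambda+\gamma}=\infty.\tag{24}$$

Each $\gamma_{ll'}$ is the value of a shortest-path problem on the trellis. For $T(n)=t_0n^{-a}$, (24) becomes

$$a<1/\lambda\quad\text{if }\gamma=0,\qquad\qquad a\le1/(\lambda+\gamma)\quad\text{if }\gamma>0.$$

For interior maxima, $\lambda=d/2$ and $\gamma=0$, which gives the threshold $2/d$.

If the maximizer $\hat\theta$ is unique, continuity gives (21) with $\kappa=q(\hat\theta,\hat\theta)$. The error is then of exact order $n^{a\lambda-1}$.

### B. Uniform Priors and Label Switching

Suppose that $\pi_0$ has a uniform prior, independent of the other parameters. The posterior density is then linear in $\pi_0$, so $\pi_0$ is a vertex of its simplex at every isolated maximizer. The theorem of [1] therefore does not apply to this prior.

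Consider such a model which is invariant under relabeling of the states. Suppose that its maximizers are regular, form one orbit, and have positive transition matrices. Then $j=s-1$. The exponent $\gamma_{ll'}$ is $0$ if the two maximizers have the same initial state, and is $1$ otherwise. Hence $\gamma=1$, and $t_0n^{-a}$ is admissible exactly when

$$a\le\frac2{d+s+1}.$$

If an ordering constraint retains a single one of these regular maximizers, the exact range becomes $a<2/(d+s-1)$. The constraint thus strictly enlarges the set of admissible schedules.

### C. Singular Maxima

Suppose that $\{U=0\}$ is a nonempty compact subset of the interior, and that $U$ is real analytic near it. No condition is placed on its dimension or on the Hessian.

We use the following consequence of resolution of singularities [15, Ch. 7], [16, Ch. 7]. Let a nonnegative analytic function have a nonempty compact zero set. For a smooth positive density on a small neighborhood of that set, the sublevel set of height $u$ has mass asymptotic to $Cu^\lambda(\ln(1/u))^{m-1}$ as $u\to0$, for some rational $\lambda>0$ and integer $m\ge1$.

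This gives Assumption 2. Every $g_r$ is bounded below near the maximizers, so Assumptions 1 and 3 hold with $L=1$. Hence (C1) is the exact criterion, with a window of order $T^{-\lambda}(\ln(1/T))^{1-m}$. In particular, $t_0n^{-a}$ is admissible exactly when $a<1/\lambda$, or $a=1/\lambda$ and $m\ge2$.

### D. The Role of Positivity

In [1], all paths are required to have positive likelihood at one parameter value only. Assumption 1 asks for positivity near the optimal level. The weaker requirement does not allow polynomial cooling in general.

**Proposition 6:** There are an HMM satisfying Assumptions 1–4 of [1], with a unique well-separated maximizer, and an initial point, for which (3) fails for every schedule $t_0n^{-a}$, $a>0$.

## VI. CONCLUSION

Under Assumptions 1–3, the schedules for which annealing via data augmentation follows the tempered posterior are determined by two quantities. These are the posterior mass $V$ of the nearly optimal parameters and the exponent $\gamma$ of communication between maxima. Polynomial cooling is admissible up to an explicit threshold, with no change to the algorithm.

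The constants depend on the data, and we have not studied their growth with $N$. We have also not treated weakly communicating wells whose masses are of different orders.

## APPENDIX
## PROOFS

**Proof of Lemma 1:** The measure

$$G_T(dx)J_T(x,dx')=z^{-1}q(x,x')e^{-b\max(U(x),U(x'))}P(dx)P(dx')\tag{25}$$

is symmetric, so $K_T$ is self-adjoint and preserves $G_T$. Using $e^{-b\max(u,u')}=\int_0^\infty be^{-bt}1_{u\le t}1_{u'\le t}\,dt$, we obtain

$$z\langle f,K_Tf\rangle_{G_T}=\sum_r\frac1{p(r\mid\mathbf y_N)}\int_0^\infty be^{-bt}\Big(\int_{U\le t}fg_r\,dP\Big)^2dt+\int f^2(1-\rho_T)e^{-bU}dP.$$

Thus $K_T$ is nonnegative, and $K_Tf=0$ if and only if both terms vanish. Whether the first vanishes does not depend on $b>0$. The same holds for the second, since $\rho_T(x)<1$ if and only if $Q(x,\{U>U(x)\})>0$. ∎

**Proof of Lemma 2:** We have $1-T(1)\le bT\le1$. Split the integral in (8) according to the integer part $i$ of $(U-u)_+/T$. By (6), it is at most

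$$\sum_{i\ge0}(i+2)^\alpha e^{-ci}\,V((i+1)(u+T))\le C_\alpha V(u+T).$$

For $U(x)\le\delta$, (9) follows directly from (6). For $U(x)>\delta$, first use $V\le1\le V(\delta+T)/V(\delta)$.

Since $z\ge e^{-1}v$, the statements on $z$ and $G_T$ follow from (8) with $u=0$. The bound on $\rho_T$ follows from $q\le M$, (8) and (9). Finally, for $x\in W_l$ and $x'\in W_{l'}$, (7) gives

$$q(x,x')\le C\Big[TF_T(x)\Big(1+\frac{(U(x')-U(x))_+}T\Big)\Big]^{\gamma_{ll'}}.$$

Integrating with (8) and (9) completes the proof of (10). ∎

**Proof of Proposition 1:** Write $F=F_T(x)$ and $u=U(x)$. Suppose first that $u\le\delta$. A move which raises $U$ by $tT$ raises $F_T^\alpha$ by at most $\alpha F^{\alpha-1}(1+t)^\alpha$. By (8), upward moves contribute at most $CF^{\alpha-1}V(u+T)$ to $K_TF_T^\alpha(x)-F^\alpha$.

If $x\in W_l$ and $u\ge2T$, a move to $W_l(u/2)$ multiplies $F_T$ by at most $2/3$. By (6) and Assumption 3, a) and b), it has probability at least $cV(u+T)$. Hence

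$$K_TF_T^\alpha(x)-F^\alpha\le V(u+T)F^\alpha(C/F-c).$$

This proves (11) when $F$ exceeds a large constant. For smaller $F$, the upward contribution is at most $Cv$, and (11) holds after enlarging $C_\alpha$.

If $u>\delta$, no move raises $F_T$. By Assumption 1, a move to $\{U\le\delta/2\}$ has probability at least $c\ge cv$. It again multiplies $F_T$ by at most $2/3$. ∎

**Proof of Lemma 3:** We have

$$zG_T(W_l)=\int_0^\infty be^{-bu}P(W_l(u))\,du,\qquad z=\int_0^\infty be^{-bu}V(u)\,du.$$

For fixed $\eta>0$, the range $u>\eta$ contributes at most $e^{-b\eta}=o(z)$ to either integral. Assumption 3a) therefore gives the limit.

Next, $\partial_bG_T=(G_T(U)-U)G_T$ has norm at most $G_T(U)\le CT$. Integration gives (12).

By (6), $G_T(U\le\eta T)\le V(\eta T)/z\le C\eta^{\lambda_-}$ for $\eta\le1$. Hence $G_T(U)\ge c_0T$ for some $c_0\in(0,1)$. Take $\varepsilon=c_0/4$ and $D=\{U\le\varepsilon T\}$. At any temperature $T''$,

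$$\partial_bG_{T''}(D)=G_{T''}(D)\,[G_{T''}(U)-G_{T''}(U\mid D)]\ge0.$$

For $T''\in[T/2,T]$, the bracket is at least $c_0T/4$, and $G_{T''}(D)\ge c$ by (6). Integrating over the temperatures between $\max(T',T/2)$ and $T$ gives (13). ∎

**Proof of Proposition 2:** Let $e$ denote the left side of (14). Let $m$ be the first index in $(n,n+h_n]$ with $T(m)\le T(n)/2$, or $m=n+h_n$ if there is none. Put $\Delta=1-T(m)/T(n)$. Then $2\Delta\ge1-T(n+h_n)/T(n)$. Moreover,

$$\sum_{i=n+1}^m\|G_i-G_{i-1}\|\le C\Delta.$$

This follows from (12), bounding the last term by $1\le2\Delta$ if $\Delta\ge1/2$.

Let $D=\{U\le\varepsilon T(n)\}$ and $i>n$. For $x\notin D$, $K_i(x,D)\le MP(D)\le Cv_n$. For $x\in D$, $K_i(x,D^c)\le\rho_i(x)\le\rho_n(x)\le Cv_n$. Hence $|K_i1_D-1_D|\le Cv_n$ everywhere. Since $G_i$ is invariant under $K_i$,

$$\mu_m(D)-\mu_n(D)=\sum_{i=n+1}^m(\mu_{i-1}-G_i)(K_i1_D-1_D)\le Cv_n(h_ne+\Delta).$$

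As $h_nv_n\le2$, (13) gives

$$c\Delta\le G_m(D)-G_n(D)\le Ce+Cv_n\Delta.$$

The last term can be absorbed for large $n$, because $v_n\to0$. ∎

**Proof of Lemma 4:** Fix $\eta'\in(0,\ln2]$. Choose $n_0$ such that $\ln(T(i)/T(i+h_i))\le\eta'$ for $i\ge n_0$. Starting at $m\ge n_0$, divide time into consecutive blocks $(i,i+h_i]$. By (6), each block adds at least a constant $c$, independent of $\eta'$, to $\tau$. Thus $\tau_n\to\infty$, and at most $1+(\tau_n-\tau_m)/c$ blocks meet $(m,n]$. Taking $\eta'$ small proves (15).

If $h_n'\le Ch_n$, then $\lceil C\rceil$ consecutive blocks starting at $n$ cover $(n,n+h_n']$, since $h$ is nondecreasing. So (C1) for $h$ implies (C1) for $h'$. The converse is symmetric. ∎

**Proof of Proposition 3:** We have $F_n\le(T(n-1)/T(n))F_{n-1}$. For large $n$, Proposition 1 gives

$$\mu_n(F_n^\alpha)\le e^{-c_\alpha v_n}\Big(\frac{T(n-1)}{T(n)}\Big)^\alpha\mu_{n-1}(F_{n-1}^\alpha)+C_\alpha v_n.$$

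Iterate from a large fixed $n_0$, at which $F_{n_0}$ is a bounded function. Use (15) with $\alpha\eta=c_\alpha/2$. This yields

$$\mu_n(F_n^\alpha)\le C+C\sum_{i\le n}v_ie^{-c_\alpha(\tau_n-\tau_i)/2}.$$

The sum is bounded by comparison with an integral, since $v_i\le1$. As $T(n-1)/T(n)\to1$, (16) follows. Markov's inequality and (10) then give (17). ∎

Because $v\ge cT^{\lambda_+}$ and $\alpha$ is arbitrary in (17), the probability that step $n$ begins or ends in $W_0$ is $o(v_nT(n)^t)$ for every fixed $t$. We use this repeatedly below.

**Proof of Proposition 4:** Fix $A\ge1$. For large $n$, let $m$ be the last index with $\tau_n-\tau_m\ge A$. Then $\tau_n-\tau_m\le A+1$. By Lemma 4, $m\to\infty$ and $T(m)/T(n)\to1$. In particular, $(n-m)v_n\ge cA$ for large $n$, with $c$ independent of $A$.

Let $\hat K$ be obtained from $K_n$ by rejecting every move whose endpoints are not in a common basin. By (25), $\hat K$ preserves each $G_n(\cdot\mid B)$.

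*Step 1: Replacement of the kernels.* For $m<i\le n$ and $t\ge0$,

$$0\le e^{-b_it}-e^{-b_nt}\le\Big(\frac{T(i)}{T(n)}-1\Big)\frac t{T(i)}e^{-b_it}.$$

By (8), (9) and (16), it follows that $\|\mu_{i-1}(K_i-K_n)\|=o(v_i)$, uniformly in $i$.

Since $J_n\le J_i$, and $\gamma_{ll'}>0$ for wells in different basins, (17) gives $\|\mu_{i-1}(K_n-\hat K)\|=o(v_i)$. Therefore

$$\|\mu_n-\mu_m\hat K^{n-m}\|\le\sum_{i=m+1}^n\|\mu_{i-1}(K_i-\hat K)\|=o(1).\tag{26}$$

*Step 2: Mixing within a basin.* Put $D_l=W_l(T(n))$, $\nu_l=P(\cdot\mid D_l)$ and $h=h_n$. If $\gamma_{ll'}=0$, the kernel of accepted moves from any point of $W_l$ dominates $cv_n\nu_{l'}$. By (10), a point of $D_{l'}$ is kept for $h$ steps with probability at least $(1-Cv_n)^h\ge c$. Decomposing according to the last accepted move gives

$$\hat K^h(x,\cdot)\ge cv_n\sum_{t=0}^{h-1}\hat K^t(x,W_l)\;\nu_{l'}\qquad(\gamma_{ll'}=0).\tag{27}$$

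For $x\in B$, the sum is at least $h/L$ for some well $W_l\subset B$. For this well, $\hat K^h(x,\cdot)\ge c\nu_l$. For $x\in D_l$, the sum is at least $ch$. Hence $\nu_l\hat K^h\ge c\nu_{l'}$ whenever $\gamma_{ll'}=0$.

Fix a well $W_{l_0}\subset B$. Every well of $B$ is joined to it by a walk of length $L-1$ in $\mathcal G_0$, with loops allowed. Thus $\hat K^{Lh}(x,\cdot)\ge c\nu_{l_0}$ for all $x\in B$. This Doeblin condition gives

$$\sup_{x\in B}\|\hat K^{n-m}(x,\cdot)-G_n(\cdot\mid B)\|\le Ce^{-cA},$$

with constants independent of $A$.

*Step 3: Conclusion.* With (26) and $\mu_m(W_0)\to0$, we obtain

$$\Big\|\mu_n-\sum_B\mu_m(B)G_n(\cdot\mid B)\Big\|\le Ce^{-cA}+o(1).$$

Evaluating on $B$ gives a bound of the same form for $|\mu_n(B)-\mu_m(B)|$. Let $n\to\infty$, and then $A\to\infty$. Every estimate is uniform in $\mu_0$. ∎

**Proof of Theorem 1:** Proposition 2 shows that (3), for even one initial law, implies (C1). Lemma 4 shows that (C1) implies (C2) when $\gamma=0$. We now assume (C1).

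*Sufficiency of (C2).* All error terms below are uniform in $\mu_0$. Put

$$\beta_l(n)=\frac{\mu_n(W_l)}{\omega_l},\qquad c_{ll'}(n)=\int_{W_l}J_n(x,W_{l'})\,G_n(dx).$$

By (25), (7) and Lemma 2,

$$c_{ll'}(n)=c_{l'l}(n)\asymp v_nT(n)^{\gamma_{ll'}}.\tag{28}$$

Let $\nu$ be the restriction of $\mu_{n-1}-\beta_l(n-1)G_n$ to $W_l$. Proposition 4 and Lemma 3 give $\|\nu\|\to0$. Also, $|\nu|(F_n^{2\alpha_0})$ is bounded, by (16) and Lemma 2. The Cauchy–Schwarz inequality gives $|\nu|(F_n^{\alpha_0})\to0$. Hence, by (10), for $l\ne l'$,

$$\Pr(\theta^{(n-1)}\in W_l,\ \theta^{(n)}\in W_{l'})=\beta_l(n-1)c_{ll'}(n)+o(v_nT(n)^{\gamma_{ll'}}).\tag{29}$$

We claim that $\beta_l(n)-\beta_{l'}(n)\to0$ whenever $l$ and $l'$ are connected in $\mathcal G_t$ with $t\le\gamma$. We use induction over the finitely many values $t$ taken by the exponents. For $t=0$, the claim follows from Proposition 4 and Lemma 3.

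Suppose that the claim holds at one value $t^-$, and let $t\le\gamma$ be the next value. Put $s_n=v_nT(n)^t$. Then $s_n\to0$, and $\sum s_n=\infty$ by (C2). Fix a component of $\mathcal G_t$, and let $I,I'$ range over the components of $\mathcal G_{t^-}$ inside it. Define

$$\omega_I=\sum_{l\in I}\omega_l,\qquad\beta_I=\frac1{\omega_I}\sum_{l\in I}\omega_l\beta_l,\qquad c_{II'}=\sum_{l\in I,\,l'\in I'}c_{ll'}\quad(I\ne I').$$

By induction, $\beta_l=\beta_I+o(1)$ for $l\in I$. A pair of wells from distinct sets $I,I'$ has exponent at least $t$. A pair with exactly one well in the fixed component has exponent greater than $t$. Summing (29) therefore gives

$$\omega_I\,[\beta_I(n)-\beta_I(n-1)]=\sum_{I'\ne I}c_{II'}(n)\,[\beta_{I'}(n-1)-\beta_I(n-1)]+o(s_n).$$

By (28), $c_{II'}(n)\le Cs_n$ for all pairs, and $c_{II'}(n)\ge cs_n$ on the edges of a fixed connected graph.

Let $\Sigma_n=\min_{w\in\mathbb R}\sum_I\omega_I(\beta_I(n)-w)^2$. Insert the minimizer from time $n-1$ and expand the square. Since the $\beta_I$ are bounded and their increments are $O(s_n)$,

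$$\begin{aligned}\Sigma_n&\le\Sigma_{n-1}-\sum_{I\ne I'}c_{II'}(n)[\beta_I(n-1)-\beta_{I'}(n-1)]^2+o(s_n)\\&\le(1-cs_n)\Sigma_{n-1}+o(s_n).\end{aligned}$$

The second inequality uses connectedness. As $\sum s_n=\infty$, we get $\Sigma_n\to0$, which completes the induction.

The graph $\mathcal G_\gamma$ is connected, $\sum_l\omega_l=1$, and $\sum_l\omega_l\beta_l(n)\to1$. Hence every $\beta_l(n)\to1$. Proposition 4 and Lemma 3 now give (3).

*Necessity of (C2).* Suppose that the series converges, and that (3) holds for every initial law. Then $\gamma>0$, so there is a nonempty proper set $I$ of indices with $\gamma_{ll'}\ge\gamma$ for $l\in I$, $l'\notin I$. Put $H=\bigcup_{l\in I}W_l$ and $\omega=\sum_{l\in I}\omega_l\in(0,1)$.

By (17), step $n$ enters or leaves $H$ with probability at most $Cv_nT(n)^\gamma$. By the Borel–Cantelli lemma, $1_H(\theta^{(n)})$ converges almost surely, for every initial law, to

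$$Y=\limsup_n1_H(\theta^{(n)})\in\{0,1\}.$$

Let $\phi_n(x)$ be the expectation of $Y-\omega$ for the chain started at $x$ at time $n$. Then $\phi_{n-1}=K_n\phi_n$. Property (3) for point masses gives $\phi_0=0$.

Suppose that $\phi_{n-1}=0$ $P$-almost everywhere. Lemma 1 then gives $K_{n+1}\phi_n=0$ almost everywhere, and so

$$\langle\phi_n,\phi_n\rangle_{G_{n+1}}=\langle\phi_n,K_{n+1}\phi_{n+1}\rangle_{G_{n+1}}=\langle K_{n+1}\phi_n,\phi_{n+1}\rangle_{G_{n+1}}=0.$$

By induction, every $\phi_n$ vanishes $P$-almost everywhere.

Now take $\mu_0=P$. Every $\mu_n$ is then absolutely continuous with respect to $P$, so $\mathbb E[Y\mid\theta^{(0)},\dots,\theta^{(n)}]=\omega$ almost surely for all $n$. Martingale convergence gives $Y=\omega$, a contradiction. ∎

**Proof of Theorem 2:** a) After a proposal in $W_1=\{U\le\delta\}$, the chain is in $W_1$ whether or not it accepts. Thus $K_{i-1}(x,W_1)\ge c$ for all $x$, by Assumption 1. For $x\in W_1$,

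$$K_i(x,\cdot)\ge cv_i\,P(\cdot\mid U\le\min(T(i),\delta)).$$

So $K_{i-1}K_i$ contracts signed measures of mass zero by a factor $1-cv_i$. Grouping the kernels in pairs and using the monotonicity of $v_i$, we get

$$\|\nu K_i\cdots K_n\|\le Ce^{-c(\tau_n-\tau_i)}\|\nu\|\qquad\text{if }\nu(\Theta)=0.\tag{30}$$

Apply (30) and (12) to the identity

$$\mu_n-G_n=(\mu_1-G_1)K_2\cdots K_n+\sum_{i=2}^n(G_{i-1}-G_i)K_i\cdots K_n.$$

This proves (20).

b) We solve a limiting Poisson equation and use its solution to correct $G_n$. Note that $\kappa>0$ by Assumption 3b).

*Step 1: The Poisson equation.* Let $S(t)=\Pr(X>t)$ and $m(t)=\mathbb E(X-t)_+$. Then $m'=-S$ and $R'=e^tS$, so that $\varphi'S=-(m/R)'$. We have $R(t)\ge\max(1,t^\lambda/\Gamma(\lambda+1))$, and $e^tm(t)=O(t^{\lambda-1})$ at infinity. Thus $\varphi'$ is bounded. Define

$$\Lambda(t)=\mathbb E\big[(\varphi(X)-\varphi(t))e^{\min(X,t)}\big].$$

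Differentiation gives

$$\Lambda'(t)=-\varphi'(t)R(t)+e^t\int_t^\infty\varphi'S=-\varphi'(t)R(t)+\frac{e^tm(t)}{R(t)}=-1.$$

By antisymmetry, $\mathbb E\Lambda(X)=0$. Hence $\Lambda(t)=\lambda-t$.

*Step 2: Scaling.* Put $X_n=b_nU$. Dominated convergence in $z=\int_0^\infty e^{-w}V(w/b)\,dw$, justified by (6), gives $z\sim\Gamma(\lambda+1)V(T)$. It follows that $G_n(e^{-tX_n})\to(1+t)^{-\lambda}$ for $t\ge0$. So $X_n$ under $G_n$ converges in law to $X$, and all its moments are bounded by Lemma 2. Define the signed measures

$$\sigma_n=[\varphi(X_n)-G_n(\varphi(X_n))]G_n,\qquad\chi_n=(X_n-\lambda)G_n.$$

Then $\sigma_n(\Theta)=0$ and $\|\sigma_n\|\to c_\lambda$.

Fix $x$, and put $t=X_n(x)$ and $\psi_t(w)=(\varphi(w)-\varphi(t))e^{-(w-t)_+}$. Integration by parts gives

$$\frac{(K_n-\mathrm{Id})[\varphi(X_n)](x)}{z_n}=-\int_0^\infty\psi_t'(w)\,\frac{Q(x,\{U\le w/b_n\})}{z_n}\,dw.\tag{31}$$

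For each $w>0$, the last ratio tends to $\kappa w^\lambda/\Gamma(\lambda+1)$, uniformly for bounded $t$, by (21). It is at most $C(1+w)^{\lambda_+}$. For bounded $t$, we also have $|\psi_t'(w)|\le C(1+w)e^{-w}$. Hence (31) differs from $\kappa\Lambda(t)$ by $o(1)$, uniformly for bounded $t$.

For all $t$, the left side of (31) is at most $C(1+t)^{1+\lambda_+}$ in absolute value, by (8), (9) and the Lipschitz property of $\varphi$. The moment bounds therefore give convergence in $L^1(G_n)$. By reversibility,

$$\|\sigma_n(K_n-\mathrm{Id})+\kappa z_n\chi_n\|=o(z_n).\tag{32}$$

*Step 3: The correction.* The density of $G_{n-1}$ with respect to $G_n$ is $e^{\eta_nX_n}/G_n(e^{\eta_nX_n})$, where $\eta_n=1-b_{n-1}/b_n\sim a/n$. The quantity

$$G_n(X_n^2e^{\eta_nX_n})=(z_{n-1}/z_n)\,G_{n-1}(X_n^2)$$

is bounded. Taylor's formula thus gives $\|G_{n-1}-G_n-(a/n)\chi_n\|=o(1/n)$. Since $\|\chi_nK_n-\chi_n\|\le|\chi_n|(\rho_n)\le Cv_n$,

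$$\|(G_{n-1}-G_n)K_n-(a/n)\chi_n\|=o(1/n).\tag{33}$$

Put $\epsilon_n=a/(\kappa nz_n)$. Since $a\lambda<1$, $nv_n$ grows at least as a positive power of $n$, and $\epsilon_n\to0$.

Regard $z_n$ and $\sigma_n$ as functions of $\ln b$. The derivative of $\ln z$ is $-G_T(bU)$, which is bounded. The derivative of $\sigma$ has a $G_T$-density bounded in absolute value by $C(1+bU)^2$. Since $\ln(b_n/b_{n-1})=O(1/n)$,

$$\|\epsilon_n\sigma_n-\epsilon_{n-1}\sigma_{n-1}\|=O(\epsilon_n/n)=o(1/n).\tag{34}$$

Let $\tilde G_n=G_n+\epsilon_n\sigma_n$, a signed measure of mass one. Then

$$\tilde G_{n-1}K_n-\tilde G_n=(G_{n-1}-G_n)K_n+\epsilon_n\sigma_n(K_n-\mathrm{Id})+(\epsilon_{n-1}\sigma_{n-1}-\epsilon_n\sigma_n)K_n.$$

By (32)–(34), the leading terms cancel and this measure has norm $o(1/n)$.

Telescope as in part a), using (30). The initial term and the indices $i\le n/2$ contribute $O(ne^{-cnv_n})$. The other indices contribute at most $o(1/n)\sum_{i\ge0}e^{-civ_n}$. Both quantities are $o(\epsilon_n)$. Therefore $\|\mu_n-G_n-\epsilon_n\sigma_n\|=o(\epsilon_n)$, which proves (22). ∎

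**Proof of Proposition 5:** Choose $\delta$ so small that $\{U\le\delta\}$ lies in disjoint small neighborhoods of the maximizers. These define the wells. Near $\hat\theta_l$,

$$U=\nabla_\xi U(0)\cdot\xi+\tfrac12\zeta^{\mathsf T}\nabla_\zeta^2U(0)\,\zeta+o(|\xi|+|\zeta|^2)\asymp|\xi|+|\zeta|^2.$$

The substitution $(\xi,\zeta)=(u\xi',\sqrt u\,\zeta')$ gives $P(W_l(u))\sim C_lu^{j+(d-j)/2}$ with $C_l>0$. This proves Assumptions 2 and 3a).

By Bayes' formula and positivity of the emission densities, $g_r$ is comparable on $W_l$ to a monomial in $\xi$ of degree $N_l(r)$. Hence $g_r\le Cu^{N_l(r)}$ on $W_l(u)$. Restricting to a region where every $\xi_i\asymp u$ and $|\zeta|\le c\sqrt u$ gives

$$\int_{W_l(u)}g_r\,dP\ge cu^{N_l(r)}V(u).$$

This proves Assumption 1. Inserting the two bounds in (4) proves (7).

If $\gamma_{ll'}=0$, some $g_r$ is bounded below on both wells, which gives Assumption 3b). Also $\gamma_{ll}=0$, since some path has positive probability under $\hat\theta_l$. Theorem 1 and the last part of Lemma 4 now give (24). ∎

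**Proof of Proposition 6:** Take $s=2$, $N=1$, and a Bernoulli observation equal to one. Let its success probability be $\psi(\theta_1)$ in state 1 and $\psi(\theta_2)/2$ in state 2. Here $\psi:\mathbb R\to[0,1]$ is smooth and positive exactly on $I=(3,4)$, and $\psi(t)e^{-t^2/2}$ has a unique nondegenerate maximum, of value $A$.

Give $\theta_1,\theta_2$ standard normal priors and each probability vector a Dirichlet$(2,2)$ prior, all independent. Apart from the priors of the transition rows, the posterior density is proportional to

$$\pi_{01}\pi_{02}\,[\pi_{01}\psi(\theta_1)+\pi_{02}\psi(\theta_2)/2]\,e^{-(\theta_1^2+\theta_2^2)/2}.$$

Its supremum is $4A/27$ on $\{\theta_1\in I,\theta_2\notin I\}$ and $2A/27$ on $H=\{\theta_1\notin I,\theta_2\in I\}$. It is at most $Ae^{-9/2}/4$ when both coordinates lie in $I$. Thus $\inf_HU=\ln2$, while $U>3$ on $\{\theta_1,\theta_2\in I\}$.

The maximizer is unique, interior, nondegenerate and well separated. The model is smooth, and both paths have positive likelihood when $\theta_1,\theta_2\in I$. The posterior has finite entropy, because it is bounded and has finite second moments. So the assumptions of [1] hold.

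Start in $H\cap\{U\le1\}$. On $H$ the sampled hidden state is always 2, and the proposal has $\theta_2\in I$. Until $U$ first exceeds 3, the algorithm therefore stays in $H$. Up to that time it coincides with an auxiliary chain which uses the same acceptance rule and independent proposals from $p(\theta\mid\mathbf y_1,r=2)$.

Each of these proposals has $U\le1$ with a fixed probability $c>0$, and after such a proposal the state has $U\le1$. Let $\ell_n=\lceil\ln^2n\rceil$. If the auxiliary chain has $U>3$ at a large time $n$, then either none of the last $\ell_n$ proposals had $U\le1$, or one of the last $\ell_n$ steps accepted an increase of at least $2/\ell_n$. The probability of this event is at most

$$(1-c)^{\ell_n}+\ell_n\exp(-2b_{n-\ell_n}/\ell_n),$$

which is summable for every polynomial schedule.

The same bound holds conditionally on the first $n_0$ proposals having $U\le1$. This event has positive probability, and on it $U\le1$ up to time $n_0$. Taking $n_0$ large shows that the algorithm remains in $H$ forever with positive probability. Since $G_n(H)\to0$, (3) fails. ∎
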